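# Exact Minimax Regret of Bernoulli Bandits with More Arms than Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the finite-horizon minimax problem for Bernoulli multi-armed bandits when the horizon is short relative to the number of arms. For $K$ arms and horizon $3\le T\le K$, the minimax regret over all mean vectors in $[0,1]^K$ equals $T-T(T+1)/(2K)$ if and only if $5T\le 4K+2$. In this range, a least favorable prior hides one arm that always succeeds among arms that always fail. We give an explicit minimax policy. It applies a single-arm stopping rule to the arms in random order and reserves the last rounds for arms that it abandoned after long visits. Beyond the threshold, slightly noisy instances are strictly harder than noiseless ones. The formula also holds for rewards supported on $[0,1]$.

## 1. Introduction

In a multi-armed bandit (MAB) problem, a decision maker distributes $T$ pulls over $K$ arms with unknown means. Regret measures the expected shortfall against a best arm, and a minimax policy makes the largest regret over all instances as small as possible. The order of the minimax regret is well understood. Its exact value is rarely known, although constants matter most when decisions are few.

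Liu, Wang, Kuhn, and Wiesemann (2026) characterize the exact value for Bernoulli arms through a semi-infinite linear program. That program has $K\binom{T+2K-1}{2K}$ policy variables, almost nine million already for $K=10$ and $T=8$. They therefore assemble an index policy from single-arm stopping rules and prove that it has the optimal regret order. For $T<2K$, their guarantee is the trivial bound $T$.

At such short horizons, there is a natural candidate for the solution of the program. Call an instance a *needle* if one arm has mean one and all others have mean zero. Searching for a uniformly placed needle costs

$$U_{K,T}:=T-\frac{T(T+1)}{2K},\qquad T\le K.$$

At long horizons, needles are easy because they involve no noise. At short horizons, the size of their gap may outweigh the absence of noise. We ask:

> *For which $K$ and $T$ is the needle exactly least favorable, and which policy is then minimax?*

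We show that, for $3\le T\le K$, the answer is $5T\le4K+2$. For example, the minimax regret for $100$ arms and $80$ rounds is exactly $47.6$. A policy that starts by pulling every arm once has worst-case regret at least $79.2$ in this problem.

The main work is to keep the regret below $U_{K,T}$ on the whole cube $[0,1]^K$. There are two difficulties. First, an arm that succeeds and then fails may be an almost perfect arm or an almost worthless one. Staying is costly in the second case, and leaving is costly in the first. Our policy randomizes between these actions. The threshold is the point at which no randomization protects against both cases.

Second, arms with means slightly below $1/2$ consume many rounds before they are rejected. Our policy recovers this loss by returning to them at the end of the horizon, when opening a new arm has little value. An exchangeability argument then divides the regret in excess of $U_{K,T}$ into charges on individual arms, and a single-arm inequality shows that every charge has nonpositive expectation.

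Section 2 reviews related work. Section 3 introduces the stopping rule and the single-arm inequality. Section 4 defines the MAB policy and proves the main theorem. The appendix proves the single-arm results.

## 2. Literature review

We consider first the origins of the policy and then the available optimality results.

### 2.1. Policy construction

Rules that stay with an arm while it performs well go back to Robbins (1952). Berry et al. (1997) and Bonald and Proutière (2013) use successive visits to new arms in Bayesian problems with infinitely many arms. Bayati et al. (2020) study greedy policies when arms are numerous. In these models, the prior supplies many nearly optimal arms, whereas our instances may contain only one.

When the arm means take two known values, likelihood ratios give natural sampling rules (Feldman 1962, Rodman 1978, Chandrasekaran and Karp 2014). For values symmetric about $1/2$, these rules compare successes with failures, as ours does. The reward-shortfall policy of Liu et al. (2026) makes the same comparison at known-arm reward $1/2$. We add the randomized decision and the reserved rounds to obtain an exact guarantee for arbitrary means.

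### 2.2. Optimality and regret guarantees

The minimax regret has order $\min\{T,\sqrt{KT}\}$ (Auer et al. 2002, Audibert and Bubeck 2009). The lower bound hides one good arm at a random position. We use the same classical device, and the inequality it gives for needles is elementary.

Exact results concern few arms or restricted instances. Fabius and van Zwet (1970) obtain minimax policies for two arms and horizons up to four. Liu et al. (2026) solve discretized two-arm programs at longer horizons and survey earlier numerical work. Kobzar and Kohn (2022) study a myopic policy that is minimax for two arms whose means sum to one. To our knowledge, no earlier result determines the minimax regret over $[0,1]^K$ for a family with unbounded horizons.

## 3. The Single-Arm Stopping Rule and Its Charges

This section states the two single-arm results needed for the MAB analysis. Both are proved in Appendix A. Fix $T\ge3$, write $(z)_+:=\max\{z,0\}$, and set

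$$\theta:=\frac{T-2}{2(T-1)},\qquad \beta:=\frac{T-2}{2},\qquad \iota:=\begin{cases}0,&T\le42,\\2,&T\ge43.\end{cases}$$

The cutoff in the definition of $\iota$ is a convenience of the proof.

### 3.1. Visits and credits

A *visit* pulls an arm once and continues while its successes outnumber its failures. There is one exception. After the initial rewards $(1,0)$, the visit makes a third pull with probability $\theta$ and then resumes the ordinary rule. We call this pull the *second chance*.

The *record* of a visit is its reward sequence when time is unlimited. A finite record is $(0)$, $(1,0)$, $(1,0,0)$, or a *long* record with $j\ge2$ successes and $j$ failures. A long record earns the *credit*

$$r:=2(j-2)+\iota .$$

All other records earn $r=0$. The MAB policy will reserve $r$ final rounds for the arm. A record of length $n$ therefore has *size* $s:=n+r$, which is infinite if the visit never ends.

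**Lemma 1.** *For an arm with mean $1-\varepsilon$, the expected reward from the first $t\ge1$ pulls of a visit, counting unmade pulls as zero, is at least $t-\varepsilon L(t)$, where*

$$L(t):=2t-1+(1-\theta)(t-2)_+ .$$

*If the second chance is suppressed and $t\ge2$, it is at least $t-\varepsilon(3t-3)$.*

### 3.2. A single-arm inequality

We next define the charge for visiting an inferior arm. In its application, $\ell$ will count the unreserved rounds at the start of the visit. The quantity $Y$ will measure how far the entire search falls behind a pace of one arm per round.

Fix an integer $1\le\ell\le T$ and a function $Y:\{1,2,\ldots\}\to[0,T]$ satisfying

$$0\le Y(s+1)-Y(s)\le1,\qquad Y(s)\ge\min\{s-1,\ell\}.\tag{1}$$

For an arm with mean $p$, put $q:=\min\{p,1/2\}$ and $\delta:=1-2q$. Consider a record with length $n$, $j$ successes, credit $r$, and size $s$. With $g:=\ell-n$, its *charge* is

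$$C:=\begin{cases}(T-1)(n-1-j)-\beta(j+qr)+s-1+Y(s)(\delta r-j),&s\le\ell,\\ -\beta(j+qg)+(Y(s)-1)\delta g,&n<\ell<s,\\ 0,&\text{otherwise.}\end{cases}\tag{2}$$

The first case covers a visit whose pulls and credit both fit into the unreserved rounds. The second covers a visit whose credit fits only in part.

**Proposition 1.** *For every $p\in[0,1]$ and all $\ell$ and $Y$ as above, $\mathbb E_p[C]\le0$.*

## 4. The Multi-Armed Policy and Its Exact Regret Guarantee

### 4.1. Model and policy

There are $K$ independent Bernoulli arms with unknown means $\mathbf p\in[0,1]^K$. In round $t$, a policy $\pi$ chooses an arm $a_t$ from past observations and its own randomization. Its regret and the minimax value are

$$R_T(\pi,\mathbf p):=T\max_kp_k-\mathbb E_{\mathbf p}\Big[\sum_{t=1}^Tp_{a_t}\Big],\qquad V_{K,T}:=\inf_\pi\sup_{\mathbf p\in[0,1]^K}R_T(\pi,\mathbf p).$$

Let $\pi^\star$ be the following policy.

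**Algorithm 1 (visits with reserved rounds).**

1. Order the arms uniformly at random and create an empty queue.
2. Let $\ell$ be the number of remaining rounds minus the length of the queue. If $\ell\le0$, go to Step 4.
3. Visit the next arm until the visit ends or the horizon is reached. Suppress the second chance if $\ell\le2$. If the visit ends with credit $r$, append $r$ copies of the arm to the queue. Return to Step 2.
4. In each remaining round, remove the first entry from the queue and pull that arm.

A visit in progress is never interrupted to serve the queue.

### 4.2. Policy performance

**Theorem 1.** *Let $3\le T\le K$.*

*(i) If $5T\le4K+2$, then*

$$V_{K,T}=\sup_{\mathbf p\in[0,1]^K}R_T(\pi^\star,\mathbf p)=T-\frac{T(T+1)}{2K},$$

*and the uniform prior on needles is least favorable.*

*(ii) If $5T>4K+2$, then $V_{K,T}>U_{K,T}$. Moreover, if $K\to\infty$ and $T/K\to\tau\in(4/5,1]$, then $\liminf\,(V_{K,T}-U_{K,T})/K>0$.*

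Part (ii) shows that the threshold is sharp for every finite $K$ and also at leading order. We do not determine $V_{K,T}$ beyond it.

**Remark 1.** The value in part (i) is also the minimax regret over all reward distributions on $[0,1]$. Needles belong to that class. For the upper bound, replace each observed reward $z$ by a Bernoulli draw with mean $z$ before passing it to $\pi^\star$, as in Agrawal and Goyal (2012).

### 4.3. Proof of Theorem 1

We first record the needle lower bound. The matching upper bound takes three steps, after which we prove part (ii).

#### The needle lower bound

Fix a deterministic policy, and let $k_1,\ldots,k_T$ be its choices when all rewards are zero. It can pull the needle in round $t$ only if the needle belongs to $\{k_1,\ldots,k_t\}$. Its average regret over needles is thus at least

$$\sum_{t=1}^T(1-t/K)=U_{K,T}.$$

Equality holds exactly when $k_1,\ldots,k_T$ are distinct and the policy keeps pulling the needle once it is found. Randomized policies are mixtures of deterministic ones, so $V_{K,T}\ge U_{K,T}$.

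For the next three steps, assume $5T\le4K+2$. Equivalently,

$$2(K-T)\ge\beta.\tag{3}$$

In particular, $T\le K-1$.

#### Reduction to a perfect arm

Fix a best arm of $\mathbf p$, with mean $1-\varepsilon$. Obtain $\mathbf p'$ by raising this mean to one. Couple the two runs so that they agree until this arm is visited. Its position $J$ in the order is uniform on $\{1,\ldots,K\}$.

Suppose its visit begins with $t\le T-J+1$ rounds left. Under $\mathbf p'$, the policy earns $t$ from then on. By Lemma 1, the expected loss under $\mathbf p$ is at most $\varepsilon L(T-J+1)$, unless $t\ge3$ and the second chance is suppressed.

In that exceptional case, the queue has at least $t-2\ge1$ entries. Every long record satisfies $n-1\ge r+1$, so the earlier visits made at least $t-1$ pulls beyond their first pulls. Hence $T-J+1\ge2t-1$. Since $3t-3\le L(2t-1)$, the same bound holds.

By (3),

$$\sum_{t=1}^TL(t)=T^2+(1-\theta)\frac{(T-1)(T-2)}2=T^2+\frac{T(T-2)}4\le KT.$$

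Passing from $\mathbf p'$ to $\mathbf p$ therefore lowers the expected reward by at most $\varepsilon T$. It lowers the benchmark by exactly $\varepsilon T$, so

$$R_T(\pi^\star,\mathbf p)\le R_T(\pi^\star,\mathbf p').$$

We may thus assume that a designated arm is *perfect*, that is, has mean one. The regret $R$ is then the expected number of failures.

#### An exact regret identity

Attach an independent record to each of the other $K-1$ arms, generated with unlimited time and with the second chance allowed. Pulls from the queue use separate independent rewards. Number these arms in their random order, and write $n_i,j_i,r_i,s_i,q_i$ for the quantities of Section 3. Define

$$\ell_i:=T-\sum_{k<i}s_k,\qquad D:=\max\Big\{0\le k\le K-1:\sum_{i\le k}s_i\le T\Big\},\qquad\ell:=\ell_{D+1}.$$

The *reference run* applies Algorithm 1 to these arms alone. Its first $D$ visits reproduce their records. Indeed, a record among them that uses the second chance has $\ell_i\ge s_i\ge3$.

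If $\ell=0$, there is no further visit. If $\ell\ge1$, there is exactly one, because the next visit either follows a record of size greater than $\ell$ or is cut after two pulls with $\ell\le2$. The number of visits is therefore $M:=D+\mathbf 1\{\ell\ge1\}$.

Call the rounds after the first $D$ visits the *tail*. Let it contain $m$ rounds and $Q$ successes, and put

$$S:=\sum_{i\le D}j_i,\qquad W:=\sum_{i\le D}(n_i-1),\qquad Y:=T-D.$$

Then

$$m=\sum_{i\le D}r_i+\ell,\qquad Y=W+m=\sum_{i\le D}(s_i-1)+\ell.\tag{4}$$

Now insert the perfect arm at an independent uniform position. A failure in visit $i$ of the reference run occurs in the actual run with probability $(K-i)/K$. A failure in the tail occurs with probability $(K-M)/K$.

The records are exchangeable because the order is random, and the event $\{D=k\}$ is invariant under permutations of the first $k$ records. As in the standard argument for renewal cycles, we may replace the weights $K-1,\ldots,K-D$ by their average. Thus

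$$2KR=\mathbb E\big[(2K-D-1)(T-m-S)+2(K-M)(m-Q)\big].\tag{5}$$

Subtract $2KU_{K,T}=T(2K-T-1)$ and substitute $D=T-Y$ and $Y=W+m$. This gives

$$\begin{aligned}2K(R-U_{K,T})=\mathbb E\big[&(T-1)(W-S)-2(K-T)(S+Q)\\&+Y(1+m-S-2Q)-2(M-D)(m-Q)\big].\end{aligned}\tag{6}$$

#### Charging the excess regret to single arms

Condition on the order and all records. We claim that the conditional mean of $Q$ is at least $\sum_{i\le D}q_ir_i+Q^*$, with $Q^*$ given as follows.

- If $\ell=0$, the whole queue is served. Take $Q^*=0$.
- Suppose $\ell\ge1$ and the last visit makes $n^*\ge\ell$ pulls. Its rewards are neither $(0)$ nor $(1,0,0)$, so at least half are successes. It displaces $n^*-\ell$ queue entries, each valued at $q_i\le1/2$ in the claim. Take $Q^*=n^*/2-(n^*-\ell)/2=\ell/2$.
- Otherwise, the last visit completes a long record with $n<\ell<s$. All earlier entries are served, followed by $g=\ell-n$ entries of the last arm. Take $Q^*=j+qg$.

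By (3), replacing $2(K-T)$ by $\beta$ can only increase (6). The coefficient of $Q$ is then nonpositive, since $Y\ge M-D$. We may therefore substitute the lower bound just obtained. After this substitution, $m-Q\ge\ell-Q^*$.

Using (4), the expression in brackets is now at most

$$\sum_{i\le D}\Big[(T-1)(n_i-1-j_i)-\beta(j_i+q_ir_i)+s_i-1+Y\big((1-2q_i)r_i-j_i\big)\Big]-\beta Q^*+(Y-1)(\ell-2Q^*).$$

Each summand is the first line of (2). The final two terms have a nonpositive sum in the first two cases above, and they give the second line of (2) in the third. Consequently,

$$2K(R-U_{K,T})\le\sum_{i=1}^{K-1}\mathbb E\big[\mathbf 1\{\ell_i\ge1\}\,C_i\big],$$

where $C_i$ is the charge of record $i$ with $\ell_i$ unreserved rounds.

Fix $i$ and condition on the order and all other records, with $\ell_i\ge1$. Then $\ell_i$ is fixed and $Y\in[0,T]$ is a function of $s_i$. Since all sizes are at least one, raising $s_i$ by one lowers $D$ by zero or one. Together with (4), this verifies (1).

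Proposition 1 shows that every term in the sum is nonpositive. Hence $R\le U_{K,T}$, which proves part (i).

#### Horizons beyond the threshold

Fix $0<\eta<1/2$. Give a uniformly chosen arm mean $1-\eta$ and all others mean $\eta$. Set

$$\Delta:=1-2\eta,\qquad\lambda:=\frac{1-\eta}{\eta},\qquad\gamma:=\frac{\Delta}{1-\eta}\le1.$$

The *score* of an arm is its number of successes minus its number of failures. Let $X_t$ be the score of arm $a_t$ before round $t$, and let $\mathbb E_0$ denote expectation when all means equal $\eta$. By a change of measure, the probability $P_t$ of choosing the good arm in round $t$ satisfies $KP_t=\mathbb E_0[\lambda^{X_t}]$. The Bayes regret is $\Delta\sum_t(1-P_t)$.

On the integers, define $\psi(x):=\lambda^x-1-\gamma x$ for $x\ge0$ and $\psi(x):=0$ for $x<0$. This function is nonnegative because $\lambda-1\ge\gamma$. Under $\mathbb E_0$, pulling an arm with score $x$ changes its $\psi$-value on average by

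$$\gamma\Delta\ \text{ if }x\ge1,\qquad \eta(\lambda-1-\gamma)=\gamma\Delta\ \text{ if }x=0,\qquad 0\ \text{ if }x<0.$$

Summing over arms gives $\mathbb E_0[\psi(X_t)]\le(t-1)\gamma\Delta$. Since $\lambda^x\le1+\psi(x)+(x)_+$,

$$KP_t\le1+(t-1)\gamma\Delta+\mathbb E_0[(X_t)_+].\tag{7}$$

Fix $K,T$ and let $\eta\downarrow0$. A deterministic policy that is not optimal for needles has Bayes regret above $U_{K,T}$ for small $\eta$, by continuity.

A policy that is optimal for needles pulls the same arm again after its first success. For such a policy, $X_t>0$ requires a success in round $t-1$ or at least two successes overall. Hence $\mathbb E_0[(X_t)_+]\le\eta+O(\eta^2)$. Because $\gamma\Delta=1-3\eta+O(\eta^2)$, inequality (7) yields

$$KP_t\le t-(3t-4)\eta+O(\eta^2),\qquad t\ge2.$$

Also $KP_1=1$ and $\sum_{t=2}^T(3t-4)=(T-1)(3T-2)/2$. The Bayes regret is therefore at least

$$U_{K,T}+\frac{T(5T-4K-3)+2}{2K}\,\eta-O(\eta^2).$$

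The coefficient of $\eta$ is positive when $5T\ge4K+3$. There are finitely many deterministic policies, so a single small $\eta$ works for all of them. Thus $V_{K,T}>U_{K,T}$.

Finally, fix $\eta$ and let $K\to\infty$ with $T/K\to\tau$. For every policy, Jensen's inequality gives

$$\mathbb E_0[(X_t)_+]\le\log_\lambda(1+KP_t)\le\log_\lambda(K+1).$$

By (7),

$$\liminf\frac{V_{K,T}}K\ge\Delta\tau-\frac{\Delta^3}{1+\Delta}\tau^2.$$

At $\Delta=1$, the right side equals $\lim U_{K,T}/K$, and its derivative is $\tau-5\tau^2/4<0$. Taking $\Delta$ slightly below one completes the proof. ∎

### 4.4. Implementation and a horizon-free variant

After the initial shuffle, Algorithm 1 needs constant work per round and solves no optimization problem. On a smaller range of horizons, it can be simplified further.

**Proposition 2.** *Visit the arms in random order, leaving each as soon as its failures exceed its successes. This policy is minimax simultaneously for all horizons $T\le2K/3$.*

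Each visit here follows the reward-shortfall policy of Liu et al. (2026), with known-arm reward and tolerance both equal to $1/2$.

*Proof.* An arm with mean $1-\varepsilon\ge1/2$ is never left with probability $(1-2\varepsilon)/(1-\varepsilon)$. Its visit thus loses at most $\varepsilon(2t-1)$ over $t$ rounds, and this bound is trivial for $\varepsilon>1/2$. Since $\sum_{t\le T}(2t-1)\le KT$, the reduction to a perfect arm applies.

A reference run with $D$ completed visits has at most $(T+D)/2$ failures. Identity (5) holds with zero credits and gives

$$4KR\le\mathbb E[(2K-D-1)(T+D)].$$

Passing from $D-1$ to $D\le T$ increases the product by $2K-T-2D\ge0$. Its maximum is therefore attained at $D=T$, where it equals $4KU_{K,T}$. ∎

## Appendix A. Proofs and auxiliary calculations

### A.1. Visits to a good arm

*Proof of Lemma 1.* The first pull succeeds with probability $1-\varepsilon$. The second is made and succeeds with probability $(1-\varepsilon)^2\ge1-2\varepsilon$.

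For $\varepsilon\le1/2$, the gambler's ruin formula shows that the visit never ends with probability $(1-2\varepsilon)(1+\theta\varepsilon(1-\varepsilon))$. Each later pull is therefore made and succeeds with probability at least

$$(1-\varepsilon)(1-2\varepsilon)\big(1+\theta\varepsilon(1-\varepsilon)\big)=1-(3-\theta)\varepsilon+(2-4\theta)\varepsilon^2+\theta\varepsilon^3(5-2\varepsilon).$$

Since $\theta\le1/2$, this is at least $1-(3-\theta)\varepsilon$. For $\varepsilon>1/2$, the latter bound is negative and holds trivially. Summation proves the first claim. The same calculation with $\theta=0$ proves the second. ∎

### A.2. Expected charges

*Proof of Proposition 1.* Put $y:=(Y(1)-1)_+$ and abbreviate $Y(s)$ by $Y$. By (1), $Y\le y+s$.

*Step 1: short records.* The record $(0)$ has charge zero. If $\ell\ge2$, the record $(1,0)$ has charge $-\beta+1-Y\le-\beta-y$. No other record is charged when $\ell\le2$, so assume $\ell\ge3$.

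The record $(1,0,0)$ then has charge $T/2+2-Y\le T/2$. The last two records have probabilities $(1-\theta)p(1-p)$ and $\theta p(1-p)^2$. Since $(1-\theta)\beta=\theta T/2$, their joint contribution is at most

$$-\frac{\theta T}{2}p^2(1-p)-(1-\theta)p(1-p)\,y\le0.\tag{8}$$

*Step 2: long records.* Write $x:=j-2$, so that $r=2x+\iota$ and $s=4x+4+\iota$. The first line of (2) becomes

$$C=\frac T2(\delta x-\iota q)+1+qr+(s-1)+Y(\iota\delta-2)+Y(1-4q)x,\tag{9}$$

where $Y\ge s-1$.

If $p\ge1/2$, then $\delta=0$ and (9) is at most $(x+1)(2-s)\le0$. The second line of (2) is also nonpositive, so the proposition follows. The case $p=0$ is trivial. Assume from now on that $0<p=q<1/2$.

Let $\kappa:=(1-4q)_+$. We show that, in either of the first two cases of (2),

$$C\le\bar C(x):=\frac T2(\delta x-\iota q)+e(x)+\kappa x(y+4x+4+\iota),\tag{10}$$

where

$$e(x):=\begin{cases}-2-\frac72x,&\iota=0,\\ \frac32+\frac92\kappa+(\delta+3\kappa)x,&\iota=2.\end{cases}$$

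Consider first (9). Because $Y\ge s-1$, the terms between the first and the last sum to at most

$$-2-(4-2q)x\quad(\iota=0),\qquad 6-18q+(4-14q)x\quad(\iota=2).$$

For $q\le1/4$, these are at most $e(x)$, and the last term is at most $\kappa x(y+s)$. For $q>1/4$, the last term is at most $(1-4q)x$. Adding it to either expression gives at most $e(x)$.

Next consider the second line of (2) with $\iota=0$. Here $1\le g\le2x-1=2j-5$ and $T\ge\ell=2j+g$. We have

$$\delta g\le\kappa x+\frac g2,\qquad-\beta qg=-\frac T4g+\frac T4\delta g+qg\le-\frac T4g+\frac T2\delta x+\frac g2.$$

Using $Y\le T$, we obtain

$$C-\frac T2\delta x-\kappa xY\le j-\frac T4(2j-g)\le j-\frac{4j^2-(2j-5)^2}4=-4x-\frac74.$$

This is at most $e(x)$ because $x\ge1$.

Finally, consider the second line of (2) with $\iota=2$. With $Y\in[2,T]$ held fixed, it is affine in $g$, so it suffices to bound it at $g=0$ and $g=2x+1$. At $g=0$, it is at most $-(T-2)\le-Tq\le\bar C(x)$. At $g=2x+1$, the identity $\delta g=(1-4q)x+(x+\delta)$ and $Y\le T$ give the bound

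$$\frac T2(\delta x-5q)+1+3q+2qx+(Y-1)(1-4q)x\le\frac T2(\delta x-2q)+1+\delta x+\kappa xY.$$

This proves (10).

*Step 3: summation.* Put $v:=1-q$ and $a:=q/\delta$, so that $q=a/(1+2a)$. Consider a walk that rises by one with probability $q$ and otherwise falls by one. Its first passage time to the level below its start has mean $1/\delta$ and variance $4qv/\delta^3$. The number of rises during this passage therefore has mean $a$ and variance $a(1+a)(1+2a)$.

A long record begins with $(1,1)$ with probability $q^2$, and must then descend two levels. It begins with $(1,0,1)$ with probability $\theta q^2v$, and must then descend one level. Thus $\mu_k:=q^{-2}\mathbb E[x^k\mathbf 1\{\text{long}\}]$ satisfies

$$\mu_0=1+\theta v,\qquad\mu_1=(2+\theta v)a,\qquad\mu_2=(2+\theta v)a(1+a)(1+2a)+(4+\theta v)a^2.$$

Since $4+\theta v\le2(2+\theta v)$ and $\kappa=(1-2a)_+/(1+2a)$,

$$\kappa(\mu_1+\mu_2)\le(1-2a)_+(2+a)\mu_1.\tag{11}$$

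The values of $x$ covered by the first two cases of (2) form an initial segment of $\{0,1,\ldots\}$. Moreover, once $\bar C$ is positive, it stays positive. For $\iota=2$ it is nondecreasing, and for $\iota=0$ it is convex with $\bar C(0)<0$. Long records therefore contribute at most

$$\max\{0,\mathbb E[\bar C(x)\mathbf 1\{\text{long}\}]\}.$$

It remains to show that this expectation plus the bound (8) is nonpositive. Divided by $q^2$, their sum is

$$\Gamma+y\Big(\kappa\mu_1-\frac{(1-\theta)v}{q}\Big),$$

where

$$\Gamma=\begin{cases}Tq-\frac{\theta T}2v^2-2\mu_0-\frac72\mu_1+4\kappa(\mu_1+\mu_2),&\iota=0,\\[1ex] -\frac{\theta T}2(1-q^2)+\left(\frac32+\frac92\kappa\right)\mu_0+(\delta+5\kappa)\mu_1+4\kappa(\mu_1+\mu_2),&\iota=2.\end{cases}$$

The coefficient of $y$ is negative. This is clear if $\kappa=0$. Otherwise, $\kappa\mu_1\le5q/2<1$ and $(1-\theta)v/q\ge3/2$. The next subsection shows that $\Gamma<0$, which completes the proof. ∎

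### A.3. Evaluation of the scalar bounds

We use $1/4\le\theta\le1/2$ and $\theta T/2\ge(T-2)/4$ throughout.

*Horizons $T\ge43$.* The first term of $\Gamma$ is at most $-10.25(1-q^2)$. If $q\ge1/4$, the remaining terms sum to at most $9/4+5/4$, so $\Gamma<0$.

If $q<1/4$, then

$$\kappa a=q(1-2a)\le q(1-2q),\qquad a(1-2a)(2+a)=q(1-4a^2)(2+a)\le q(2+a-8a^2)\le2.04q.$$

Using $\mu_0\le3/2$, $\mu_1\le5a/2$, and (11), the remaining terms sum to at most

$$(9-27q)+2.5q+12.5q(1-2q)+20.4q=9+8.4q-25q^2.$$

Hence $\Gamma\le-1.25+8.4q-14.75q^2$. This quadratic is negative because its discriminant is $70.56-73.75<0$.

*Horizons $T\le42$.* The first two terms of $\Gamma$ sum to at most $Tq-(T-2)v^2/4$, which is affine in $T$. Evaluating at $T=2$ and $T=42$ bounds it by $\max\{2q,G\}$, where $G:=42q-10v^2$.

The function $G$ is increasing and concave in $q$, and $q$ is concave in $a$. Thus $G$ is concave in $a$, with derivative $(62-20q)/(1+2a)^2$. Its tangents at $a=2/5$ and $a=7/8$, with coefficients rounded upward, give

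$$G\le17.8a-3.8,\qquad G\le7.4a+2.3.\tag{12}$$

If $q\ge1/4$, then $\kappa=0$. Since $v(2+3.5a)\ge\frac74(1+a)$, the second bound in (12) gives

$$\Gamma\le7.4a+2.3-2-7a-\theta v(2+3.5a)\le0.3+0.4a-\frac7{16}(1+a)<0.$$

If $q<1/4$, put $f(a):=a(4.5-12a-8a^2)$. By (11),

$$\Gamma\le\max\{2q,G\}+2f(a)-2+\theta v\,(f(a)-2).$$

We have $f(a)\le4.5a-12a^2<1/2$. Also, $f$ is concave on $[0,\infty)$, and its tangent at $2/5$ gives $2f(a)\le5.9-17.8a$. The first bound in (12) now yields $\max\{2q,G\}+2f(a)\le2.1$. Since $\theta v\ge3/16$, we conclude that $\Gamma\le0.1-9/32<0$. ∎

## References

Agrawal S, Goyal N (2012) Analysis of Thompson sampling for the multi-armed bandit problem. *Conference on Learning Theory*.

Audibert JY, Bubeck S (2009) Minimax policies for adversarial and stochastic bandits. *Conference on Learning Theory*.

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1):48–77.

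Bayati M, Hamidi N, Johari R, Khosravi K (2020) The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121.

Berry DA, Chen RW, Zame A, Heath DC, Shepp LA (1997) Bandit problems with infinitely many arms. *Annals of Statistics* 25(5):2103–2116.

Bonald T, Proutière A (2013) Two-target algorithms for infinite-armed bandits with Bernoulli rewards. *Advances in Neural Information Processing Systems*.

Chandrasekaran K, Karp R (2014) Finding a most biased coin with fewest flips. *Conference on Learning Theory*.

Fabius J, van Zwet WR (1970) Some remarks on the two-armed bandit. *Annals of Mathematical Statistics* 41(6):1906–1916.

Feldman D (1962) Contributions to the "two-armed bandit" problem. *Annals of Mathematical Statistics* 33(3):847–856.

Kobzar VA, Kohn RV (2022) A PDE-based analysis of the symmetric two-armed Bernoulli bandit. arXiv:2202.05767.

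Liu H, Wang Z, Kuhn D, Wiesemann W (2026) Multi-armed Bernoulli bandits via minimax single-arm stopping. arXiv:2609.22690.

Robbins H (1952) Some aspects of the sequential design of experiments. *Bulletin of the American Mathematical Society* 58(5):527–535.

Rodman L (1978) On the many-armed bandit problem. *Annals of Probability* 6(3):491–498.
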